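\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\err}{\operatorname{err}}
\renewcommand{\phi}{\varphi}

\title{Points of non-linearity determine the sample complexity of random neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deep ReLU networks of width $w$ whose parameters are drawn at random, conditional on classifying a training set correctly. We show that the worst-case number of examples lost to over-parametrisation is the expected number $\kappa$ of points of non-linearity of the first layer, up to factors polynomial in the depth, the input dimension and $\log w$. With somewhat more than $\kappa$ examples the network learns every function computed by a small circuit. With somewhat fewer it does no better than chance on a sawtooth. The threshold is about $w$ if the first-layer weights are Gaussian or uniform in a cube, about $\sqrt w$ if they are uniform in a Euclidean ball, and polylogarithmic in $w$ if they are uniform in a cross-polytope.
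\end{abstract}

\section{Introduction}

There are two accounts of the sense in which a random neural network prefers simple functions. In \cite{VPCL,MVPSL} a function is simple if it has a short description. Holmes \cite{Hol} argues for a geometric notion instead: a sawtooth has a very short description, and yet networks find it hard to learn \cite{ZHU}. For one hidden layer and no training data, he computes the expected number of points of non-linearity. It has order $w$ for rectangular and Gaussian parameter spaces, and order $\sqrt w$ for a spherical one. He suggests that this dependence on the shape of the parameter space may be relevant to generalisation.

We prove that it is, and that his count is the right quantitative measure, even for deep networks. It also marks the boundary between the two accounts. When the number of examples is well below this count, a short description does not make the sawtooth learnable. When it is well above, every small circuit is learnt, the sawtooth included.

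\subsection{Random networks fitting training data}

Our networks have $L$ hidden ReLU layers of width $w$, and define functions $f\colon X\to\R$ on the closed unit ball $X\subseteq\R^d$. We allow the following distributions of the parameters.
\begin{enumerate}
\item The $w\times d$ matrix of first-layer weights has a log-concave density which is invariant under changing the signs of entries. All entries have the same variance $\sigma_1^2$. For example, the matrix may be Gaussian, or uniform in any $\ell^p$ ball with $1\le p\le\infty$.
\item The other parameters are independent of this matrix and of each other. The weights of layer $\ell\ge2$ have a common law of variance $\sigma_\ell^2>0$, and the biases of layer $\ell\ge1$ have a common law of variance $\tau_\ell^2>0$. Each of these laws is centred, and is either uniform or normal.
\end{enumerate}
The output is layer $L+1$. We put
\[
\rho=\sigma_1/\tau_1,\qquad \kappa=w\rho,
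\]
and we assume throughout that $\rho\le1$. A domain of another radius can be absorbed into $\rho$. For $d=1$, the expected number of points of non-linearity of the first layer is within absolute constant factors of $\kappa$ (see Section~\ref{sec:notation}). This expectation is the one computed in \cite{Hol}.

The remaining variances enter our bounds only through the logarithm of a number $B\ge1$, defined in Section~\ref{sec:notation}. We have $B=1$ if all the $\tau_\ell$ are equal and $\sigma_\ell^2\ge2/w$ for $\ell\ge2$.

Fix a probability measure $\mu$ on $X$ and a target $g\colon X\to\R$ with $\mu(g=0)=0$. Draw $x_1,\dots,x_n$ independently from $\mu$. A \emph{random interpolator} is a random network $f$, conditioned on $f(x_i)g(x_i)>0$ for all $i$. Its error is $\err(f)=\mu(fg\le0)$. Probabilities concerning random interpolators are taken over both the sample and the network.

This model of training has been studied experimentally in \cite{VPCL,MVPSL,Chiang}. Buzaglo et al.\ \cite{Buz} prove that random interpolators generalise when the target is a narrow network, for quantised weights or for one hidden layer. Madhow and Wang \cite{MW} treat deep networks with parameters uniform in a cube. In both works the sufficient number of examples grows at least linearly with $w$. We will see that linear growth is unavoidable for the cube, up to logarithms, and that changing the shape of the first layer alone reduces it to logarithmic growth.

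Some of our ingredients have precedents. Nagayasu and Watanabe \cite{NW} use the linear pieces of the ReLU to dispose of spare neurons in a fixed architecture. G{\l}uch and Urbanke \cite{GU} study one hidden layer with biases spread over an interval of length at least $w$, and also show that depth helps Bayesian learning of periodic functions. The small circuit for the sawtooth is due to Telgarsky \cite{Tel}. For counts of linear regions in deep networks without training data, see \cite{HR}.

\subsection{Main results}

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. Constants with a numerical subscript are fixed, and a subscript $\alpha$ indicates dependence on $\alpha$.

\subsubsection{More than $\kappa$ examples}

A \emph{circuit} of depth $H$ consists of \emph{gates}, arranged in levels $1,\dots,H$, some of which may be empty. A gate is the ReLU of an affine function of $x$ and of the gates of lower levels. The output is an affine function of $x$ and of all the gates. In particular, a ReLU network with $K$ hidden neurons is a circuit with $K$ gates.

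\begin{theorem}[Section~\ref{sec:circuits}]\label{thm:upper}
Let $g$ be a circuit with $K$ gates and depth $H\le L$, whose coefficients are bounded in absolute value by $M\ge1$. Put $D=K+d+1$, and suppose $w\ge C_0DL^3$. For all $\varepsilon,\gamma\in(0,1]$, a random interpolator satisfies
\[
\PP(\err(f)>\varepsilon)\le n\,\mu(|g|\le\gamma)+e^{\Gamma-\varepsilon n},
\]
where
\[
\Gamma=Cd^{3/2}L^2\,\kappa\log w+CD^2(H+1)\log\frac{wBM}{\rho\gamma}.
\]
\end{theorem}

So about $\Gamma/\varepsilon$ examples suffice. The margin $\gamma$ enters $\Gamma$ only through its logarithm. If $\kappa$ is of order $1$ and $B\le w$, the same is true of the width. The network may then be exponentially wider than the target, and polynomially many examples still suffice.

\subsubsection{Fewer than $\kappa$ examples}

Let $d=1$, and let $\mu$ be uniform on $[-1,1]$. The sawtooth with $N$ linear pieces is
\[
g_N(x)=\operatorname{dist}\bigl(N(x+1)/2,\ 2\mathbb Z\bigr)-\tfrac12 .
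\]

\begin{theorem}[Section~\ref{sec:sawtooth}]\label{thm:lower}
Let $0<\alpha<1/2$, and take the target $g_N$ with $N\ge C_\alpha^Lw^4$. If
\[
1\le n\le \frac{c_\alpha\,\kappa}{L+\log(wB)},
\]
then with probability at least $1-2/w$ a random interpolator has error greater than $\frac12-\alpha$.
\end{theorem}

\subsubsection{The threshold for each shape}

The sawtooth is itself a small circuit, so the two bounds meet.

\begin{theorem}[Section~\ref{sec:sawtooth}]\label{thm:threshold}
For $0<\alpha<1/2$ there is an integer $q$ such that the following holds for all large $w$. Let $L=\lceil\log w\rceil$, and take the target $g_N$ with $N=q^L$; this is a circuit with $qL$ gates. For every parameter distribution as above with $\kappa\ge1$ and $B\le w$, a random interpolator satisfies, with probability at least $1-2/w$,
\[
\begin{cases}
\err(f)>\frac12-\alpha&\text{if }\ 1\le n\le c_\alpha\,\kappa/\log w,\\[2pt]
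\err(f)\le\alpha&\text{if }\ n\ge C_\alpha(\kappa+\log w)\log^3w .
\end{cases}
\]
\end{theorem}

The table lists the three shapes of \cite{Hol}, together with a fourth. Here $T>0$ is fixed. In the Gaussian case all parameters have the same fixed normal law. In the other cases, all parameters except the first-layer weights are uniform in $[-T,T]$.
\begin{center}
\begin{tabular}{lll}
first-layer weights & $\rho^2$ & threshold, up to powers of $\log w$\\ \hline
cube $[-T,T]^w$ & $1$ & $w$\\
Gaussian & $1$ & $w$\\
$\ell^2$ ball of radius $T$ & $3/(w+2)$ & $\sqrt w$\\
$\ell^1$ ball of radius $T$ & $6/((w+1)(w+2))$ & $1$
\end{tabular}
\end{center}
The architecture and the target are the same in all four rows. Note the direction of the effect. The fewer points of non-linearity the random network has, the more easily it learns a function with very many of them. The obstacle is the randomly placed points of non-linearity, whose contribution swamps the small oscillations of a fine sawtooth.

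\subsubsection{Vanishing weights}

Call a neuron \emph{bent} if its pre-activation vanishes somewhere on $X$. Only bent neurons create points of non-linearity. As $\rho\to0$ the geometric bias becomes an exact bias towards small circuits.

\begin{theorem}[Section~\ref{sec:vanishing}]\label{thm:occam}
Fix a finite subset of $X$, labelled by signs, in which both labels occur. Let $K$ be the least number of gates in a circuit of depth at most $L$ taking these signs, and suppose $w\ge C_0(K+d+1)L^3$. Rescale the first-layer weights so that $\rho\to0$, keeping everything else fixed. Then
\[
\PP(f\text{ fits the labels})=\Theta(\rho^{K+1}).
\]
Conditional on a fit, exactly $K$ hidden neurons are bent with probability $1-O(\rho)$. The implied constants may depend on everything except $\rho$.
\end{theorem}

\subsection{Limitations and possible extensions}

\subsubsection{Other targets}
Theorem~\ref{thm:lower} shows that the term in $\kappa$ is needed in the worst case. Its proof applies to any target whose labels are balanced on each of $N$ equal subintervals. Targets with few changes of sign may need far fewer examples. We have not optimised the powers of $d$, $L$ and $\log w$.

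\subsubsection{Gradient descent}
Our results concern exact conditioning on the data. They make no claim about gradient descent, or about the time needed to sample a random interpolator.

\section{Notation and log-concave parameter spaces}\label{sec:notation}

Write $\phi(t)=\max(t,0)$, and $|\cdot|$ for the Euclidean norm. Put $\lambda_1=\tau_1$ and $\lambda_{\ell+1}=\lambda_\ell\sigma_{\ell+1}\sqrt{w/2}$, and define
\[
\beta_\ell=\tau_\ell/\lambda_\ell,\qquad B=\max_{1\le\ell\le L+1}\beta_\ell\ \ge\ \beta_1=1 .
\]
Divide the pre-activations of layer $\ell$ by $\lambda_\ell$. This preserves all signs, and puts the network in the form
\begin{equation}\label{eq:net}
z_1(x)=\rho Vx+b_1,\qquad h_\ell=\phi(z_\ell),\qquad
z_{\ell+1}=\sqrt{2/w}\;G_{\ell+1}h_\ell+\beta_{\ell+1}b_{\ell+1},
\end{equation}
with $f=z_{L+1}$. We use this form from now on. The matrix $V$, whose rows we call $v_i$, has identity covariance as a vector in $\R^{wd}$. The entries of the $G_\ell$ and $b_\ell$ are independent, uniform or normal, and of variance $1$. Their densities are at most $1/2$ everywhere, and at least $1/10$ on $[-3/2,3/2]$.

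Log-concavity is preserved by products, linear images, and conditioning on convex sets. We use three further facts.
\begin{enumerate}
\item[(A)] A symmetric log-concave density on $\R^k$ with covariance $\Sigma$ is at most $C^k(\det\Sigma)^{-1/2}$ everywhere \cite{KL}. It is at least $c^k(\det\Sigma)^{-1/2}$ at every $\xi$ with $\xi^{\top}\Sigma^{-1}\xi\le1/81$ \cite[Theorem 5.14]{LV}.
\item[(B)] If $\xi$ is log-concave and $\|\cdot\|_*$ is a seminorm, then $\PP(\|\xi\|_*>t\,\EE\|\xi\|_*)\le Ce^{-ct}$ for $t>0$ \cite{Bor}.
\item[(C)] Let $Y_1,\dots,Y_m$ be i.i.d.\ vectors in $\R^k$, with subgaussian norm bounded by an absolute constant. If $t\ge0$ and $k+t^2\le m$, then with probability at least $1-2e^{-t^2}$,
\[
\Bigl\|\frac1m\sum_iY_iY_i^\top-\EE\, Y_1Y_1^\top\Bigr\|\le C\,\frac{\sqrt k+t}{\sqrt m}.
\]
Each $G_\ell$ and each $b_\ell$ has operator norm at most $C\sqrt w$ with probability at least $1-2e^{-w}$. See \cite[Theorem 5.39, Remark 5.40]{Ver}.
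\end{enumerate}

For $d=1$, neuron $i$ of the first layer has a point of non-linearity in $(-1,1)$ exactly when $|b_{1,i}|<\rho|v_i|$. This has probability at most $\rho\,\EE|v_i|\le\rho$. It has probability at least $c\rho$, since $\PP(|v_i|\ge c)\ge1/2$ by (A). This justifies our description of $\kappa$.

The entries of $V$ need not be independent. The next two lemmas replace independence.

\begin{lemma}\label{lem:prescribe}
Suppose $w\ge\max(d,2)$. For a suitable constant $C_1$, put
\[
\mathcal K=\Bigl\{V:\ \sum_{i,j}v_{ij}^2\le C_1wd,\quad \max_{i,j}|v_{ij}|\le C_1\log w\Bigr\}.
\]
Let $V_I$ consist of $k\ge1$ specified entries of $V$, and let $A$ be a Borel subset of the centred ball of radius $1/13$ in $\R^k$. Then
$\PP(V\in\mathcal K,\ V_I\in A)\ge c^k\operatorname{vol}(A)$.
\end{lemma}

\begin{proof}
By Markov's inequality and (B), we can make $\PP(V\notin\mathcal K)$ as small a constant as we wish by taking $C_1$ large. By (B), the one-dimensional marginals of $V$ have bounded fourth moments. The set $\mathcal K$ is symmetric and convex. So the law of $V$ conditioned on $\mathcal K$ is symmetric and log-concave, and by Cauchy--Schwarz its covariance lies between $\frac12I$ and $2I$. Apply (A) to its marginal on the specified entries.
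\end{proof}

\begin{lemma}\label{lem:usable}
Let $d=1$. With probability at least $1-Ce^{-cw}$ we have $|V|\le w^{3/2}$, and at least $w/20$ indices $i$ satisfy $c_1\le|v_i|\le1$.
\end{lemma}

\begin{proof}
We start with an argument of Bobkov and Nazarov \cite{BN}. For a set $I$ of $k$ indices and $t\ge0$, let
\[
F(t)=\PP(|v_i|\ge t\text{ for all }i\in I)=2^k\,\PP(v_i\ge t\text{ for all }i\in I).
\]
This function is log-concave, and $F(0)=1$. Pairs of coordinates have bounded densities, so $F'(0)$ is $-2$ times the sum of the densities of the $v_i$, $i\in I$, at the origin. A symmetric unimodal density of variance $1$ is at least $1/\sqrt{12}$ at the origin. Hence $F(t)\le e^{-kt/\sqrt3}$.

Taking $k=1$ and $t=w$ gives the bound on $|V|$. Next take $k=\lceil 9w/10\rceil$ and $t=1$. There are at most $e^{w/3}$ sets of this size, and $F(1)\le e^{-w/2}$. So with probability at least $1-e^{-w/6}$, at least $w/10$ indices have $|v_i|\le1$. Finally, by (A), the probability that at least $w/20$ indices have $|v_i|<c_1$ is at most $2^w(Cc_1)^{w/20}$. This is at most $e^{-w}$ for small $c_1$.
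\end{proof}

\section{Small circuits}\label{sec:circuits}

We assign one neuron to each gate of the target. Switching off all the other neurons would cost a constant factor in probability for each of them. We ask only that they are not bent, which fails with probability about $\rho$. About half of them are then positive on all of $X$. These act linearly, and together they carry everything computed so far to the next layer with very little distortion.

\begin{proposition}\label{prop:mass}
Under the hypotheses of Theorem~\ref{thm:upper}, the probability that a random network satisfies $\sup_X|\lambda f-g|\le\gamma$ for some $\lambda>0$ is at least
\[
(\rho/B)^{K+1}\exp\Bigl(-Cd^{3/2}L^2\kappa\log w-CD^2(H+1)\log\frac{wM}{\gamma}\Bigr).
\]
\end{proposition}

\begin{proof}
We take $C_0$ large, so that $w$ is large.

\emph{Step 1: reduction to small $\rho$.}
Put $\rho_0=c_0/(\sqrt d\,L^2\log w)$, with $c_0$ small. Suppose $\rho>\rho_0$. The density of $V$ is non-increasing along rays from the origin. So the density of $\rho V$ is at least $(\rho_0/\rho)^{wd}$ times that of $\rho_0V$, and
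\[
(\rho_0/\rho)^{wd}\ge e^{-wd\rho/\rho_0}=\exp(-c_0^{-1}d^{3/2}L^2\kappa\log w).
\]
Also $\rho_0\ge w^{-C}\rho$. Thus the result for $\rho_0$ implies the result for $\rho$, and we may assume $\rho\le\rho_0$.

\emph{Step 2: perturbing the circuit.}
Put $\delta=\gamma(2DM)^{-(H+1)}$. Change every coefficient of the circuit by at most $\delta$, including those which are zero. Each affine function involved has at most $D$ coefficients, so a perturbed gate of level $j$ is bounded on $X$ by $(2DM)^j$. Let $\Delta_j$ be the largest change in a gate of level at most $j$, with $\Delta_0=0$. Then
\[
\Delta_j\le DM\Delta_{j-1}+D\delta(2DM)^{j-1},
\]
and so $\Delta_j\le\delta(2DM)^j$. Regarding the output as level $H+1$, we see that it changes by at most $\gamma$. It therefore suffices to make $f$ a positive multiple of a perturbed circuit.

\emph{Step 3: the events.}
Put $Q=(wM)^4$ and $s_\ell=Q^{-\min(\ell,H+1)}$. Let $k_\ell$ be the number of gates of level $\ell$, with $k_\ell=0$ for $\ell>H$. Assign to each of these gates its own neuron in layer $\ell$, and assign the output neuron to the output of the circuit. Call these $K+1$ neurons \emph{special}.

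We reveal the layers in order. Once the layers before $\ell$ have been revealed, we will have perturbed gates $\psi$ for all levels below $\ell$. Put
\[
\Psi_\ell(x)=\bigl(1,\ \rho x,\ (\rho\psi(x))_{\operatorname{level}(\psi)<\ell}\bigr).
\]
This vector has at most $D$ coordinates, and we give the first one the index $0$. Every pre-activation in layer $\ell$ will have the form $\langle\xi,\Psi_\ell\rangle$ for a specified \emph{coefficient vector} $\xi$. In the first layer, $\xi=(b_{1,i},v_i)$.

Suppose a special neuron of layer $\ell$ is assigned to an affine function with constant term $a_0$ and other coefficients $a'$. Call it \emph{correct} if
\begin{equation}\label{eq:box}
\xi=s_\ell(\rho\tilde a_0,\tilde a')\quad\text{with}\quad\|(\tilde a_0,\tilde a')-(a_0,a')\|_\infty\le\delta .
\end{equation}
If it is hidden, we define the perturbed gate $\psi$ by the coefficients $(\tilde a_0,\tilde a')$. The neuron then outputs $s_\ell\rho\psi$.

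For $\ell\le L$, let
\[
S_\ell=\frac2w\sum\xi\xi^\top,
\]
where the sum is over the non-special neurons of layer $\ell$ which are positive on $X$. Call layer $\ell$ \emph{good} if its special neurons are correct, its other neurons are not bent, and
\begin{align}
&S_1\succeq w^{-5}I,\qquad (S_1)_{00}\ge c,\qquad \operatorname{tr}S_1\le Cd&&\text{if }\ell=1,\label{eq:S1}\\
&\bigl(1-\tfrac1{2L}\bigr)\Sigma_\ell\preceq S_\ell\preceq\bigl(1+\tfrac1{2L}\bigr)\Sigma_\ell&&\text{if }\ell\ge2.\label{eq:Sl}
\end{align}
The constants in \eqref{eq:S1} come from Step 4. The matrix $\Sigma_\ell$ is the conditional covariance of a coefficient vector of layer $\ell$, which we now describe.

Suppose layers $1,\dots,\ell$ are good. Since $X$ is connected, a neuron which is not bent is either positive on $X$ or negative on $X$. Hence $h_\ell=A_\ell\Psi_{\ell+1}$ for the following matrix $A_\ell$. A positive non-special neuron has row $(\xi,0)$, a negative one has row $0$, and a special neuron has $s_\ell$ times the basis vector of its gate. By \eqref{eq:net}, neuron $i$ of the next layer has coefficient vector
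\[
\xi=\sqrt{2/w}\;A_\ell^\top G_{\ell+1,i}+\beta_{\ell+1}b_{\ell+1,i}\,e_0 ,
\]
where $G_{\ell+1,i}$ is the $i$th row of $G_{\ell+1}$, written as a column. Conditional on the earlier layers, these vectors are i.i.d., symmetric and log-concave, with covariance
\[
\Sigma_{\ell+1}=\bigl(S_\ell+\beta_{\ell+1}^2e_0e_0^\top\bigr)\oplus\frac{2s_\ell^2}{w}I_{k_\ell}.
\]
Now iterate, using \eqref{eq:Sl}. If $2\le\ell\le L+1$ and all layers before $\ell$ are good, then
\begin{equation}\label{eq:cov}
\tfrac12\Sigma_\ell^\circ\preceq\Sigma_\ell\preceq2\Sigma_\ell^\circ,
\qquad
\Sigma_\ell^\circ=\Bigl(S_1+\sum_{j=2}^{\ell}\beta_j^2\,e_0e_0^\top\Bigr)\oplus\bigoplus_{j<\ell}\frac{2s_j^2}{w}I_{k_j}.
\end{equation}
If all hidden layers are good and the output neuron is correct, then $f$ is $s_{L+1}\rho$ times a perturbed circuit. It remains to bound the probability of this event. We write
\[
\pi_0=(\rho/B)(\delta s_{L+1}/w)^D .
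\]

\emph{Step 4: the first layer.}
Choose $d+1$ non-special neurons. Require their coefficient vectors to lie within $w^{-3}$, in each coordinate, of
\[
(1,0),\ (1,e_1/w),\ \dots,\ (1,e_d/w).
\]
These neurons are then positive on $X$. The matrix with the displayed rows has inverse of norm at most $1+w(1+\sqrt d)\le w^2/2$. The perturbation has norm at most $(d+1)w^{-3}\le w^{-2}$. So the perturbed matrix has least singular value at least $w^{-2}$, which forces $S_1\succeq w^{-5}I$.

Require also that the $k_1$ special neurons are correct, and that $V\in\mathcal K$. The prescribed entries of $V$ range over a box inside the ball of radius $1/13$, and the prescribed biases lie in $[-3/2,3/2]$. By Lemma~\ref{lem:prescribe}, all these requirements hold with probability at least $\pi_0^{k_1}w^{-CD^2}$.

Condition on such a $V$ and such biases. Each remaining neuron has $\rho|v_i|\le C_1\rho_0\sqrt d\log w\le1/2$. It is not bent precisely when $|b_{1,i}|>\rho|v_i|$. So the probability that none of them is bent is at least
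\[
\prod_i(1-\rho|v_i|)\ge\exp\Bigl(-2\rho\sum_i|v_i|\Bigr)\ge e^{-C\sqrt d\,\kappa}.
\]
Conditional on this as well, their biases are independent, with $\PP(b_{1,i}\ge1)\ge1/20$ and $\EE\, b_{1,i}^2\le2$. There are at least $w/2$ of them. By the inequalities of Chebyshev and Markov, with probability at least $1/2$ we have both $b_{1,i}\ge1$ for at least $w/80$ of them, and $\sum b_{1,i}^2\le8w$. Together with $V\in\mathcal K$, this gives the rest of \eqref{eq:S1}. Hence the first layer is good with probability at least
\begin{equation}\label{eq:first}
\tfrac12\,\pi_0^{k_1}\,w^{-CD^2}e^{-C\sqrt d\,\kappa}.
\end{equation}

\emph{Step 5: special neurons in later layers.}
Let $2\le\ell\le L+1$, and condition on good earlier layers. Suppose layer $\ell$ contains a special neuron. Then $Qs_\ell\le1$, and $Qs_\ell\le s_j$ for every $j<\ell$ with $k_j>0$. So \eqref{eq:S1} and \eqref{eq:cov} give
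\[
\Sigma_\ell\succeq\tfrac12w^{-5}Q^2s_\ell^2\,I\succeq\tfrac12w^3M^2s_\ell^2\,I .
\]
Every point of the box \eqref{eq:box} has $|\xi|^2\le4DM^2s_\ell^2$, and therefore $\xi^\top\Sigma_\ell^{-1}\xi\le 8D/w^3\le1/81$.

By \eqref{eq:cov}, the entry $(\Sigma_\ell)_{00}$ is at most $C(d+LB^2)$, the next $d$ diagonal entries have sum at most $Cd$, and the others are at most $1$. Hadamard's inequality gives $\det\Sigma_\ell\le C^DwB^2$. The box has volume at least $\rho(\delta s_{L+1})^D$. By (A), each special neuron is correct with conditional probability at least $\pi_0$.

\emph{Step 6: the other neurons in later layers.}
Let $2\le\ell\le L$, and again condition on good earlier layers. Write $\xi=(\xi_0,\xi_x,(\xi_\psi)_\psi)$, and put
\[
\|\xi\|_*=|\xi_x|+\sum_\psi|\xi_\psi|\sup_X|\psi| .
\]
A bent neuron has $|\xi_0|\le\rho\|\xi\|_*$. By \eqref{eq:cov} and Step 2,
\[
\EE\|\xi\|_*\le C\sqrt d+\sum_{j\le H}k_j\frac{2}{\sqrt w}\Bigl(\frac{2DM}{Q}\Bigr)^j\le C\sqrt d .
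\]
By (B), we have $\|\xi\|_*\le C\sqrt d\log w$ outside an event of probability $w^{-2}$. The variance of $\xi_0$ is at least $c$, so by (A) its density is at most $C$. The probability $p$ that a given neuron is bent therefore satisfies
\[
p\le C\rho\sqrt d\log w+w^{-2}\le\frac1{200L^2},
\]
provided $c_0$ is small and $C_0$ is large. With probability at least $e^{-2wp}$, no non-special neuron of the layer is bent.

Condition on this event. The $w-k_\ell$ coefficient vectors of these neurons remain i.i.d.\ and symmetric. For each of them put
\[
Y=\sqrt2\;\Sigma_\ell^{-1/2}\xi\cdot\mathbf 1\{\langle\xi,\Psi_\ell\rangle>0\text{ on }X\},
\qquad\text{so that}\qquad
\Sigma_\ell^{-1/2}S_\ell\Sigma_\ell^{-1/2}=\frac1w\sum YY^\top .
\]
The map $\xi\mapsto-\xi$ exchanges positive and negative neurons. Hence $\EE\, YY^\top$ is the second moment matrix of $\Sigma_\ell^{-1/2}\xi$, conditioned on the neuron not being bent.

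Before this last conditioning, each one-dimensional marginal of $\Sigma_\ell^{-1/2}\xi$ has variance $1$, and is a linear combination of independent centred uniform or normal variables. So it has bounded subgaussian norm, and fourth moment at most $3$. It follows that $Y$ has bounded subgaussian norm, and by Cauchy--Schwarz that
\[
(1-\sqrt{3p})\,I\preceq\EE\, YY^\top\preceq(1-p)^{-1}I .
\]
Thus $\|\EE\, YY^\top-I\|\le1/(8L)$. Apply (C) with $t^2=4L$, recalling that $w\ge C_0DL^3$. With probability at least $1-1/(2L)$, the average of the matrices $YY^\top$ is within $1/(4L)$ of $I$. Since $k_\ell/w\le1/(4L)$, this implies \eqref{eq:Sl}.

The special neurons of the layer are conditionally independent of the others. So layer $\ell$ is good with conditional probability at least
\begin{equation}\label{eq:later}
\bigl(1-\tfrac1{2L}\bigr)\,\pi_0^{k_\ell}\exp\bigl(-C\sqrt d\,\kappa\log w-2/w\bigr).
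\end{equation}

Finally, multiply \eqref{eq:first}, the bounds \eqref{eq:later} for $2\le\ell\le L$, and a factor $\pi_0$ for the output neuron. The product is at least
\[
c\,\pi_0^{K+1}w^{-CD^2}\exp(-C\sqrt d\,L\kappa\log w).
\]
Since $K+1\le D$ and $\log(w/(\delta s_{L+1}))\le C(H+1)\log(wM/\gamma)$, the proposition follows.
\end{proof}

The passage from prior probability to generalisation is standard; compare \cite{Buz}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Outside an event of probability $n\mu(|g|\le\gamma)$, we have $|g(x_i)|>\gamma$ for all $i$. For such a sample, Proposition~\ref{prop:mass} shows that a random network fits the labels with probability at least $e^{-\Gamma}$. So the conditional probability of an error above $\varepsilon$ is at most
\[
e^\Gamma\,\PP(f\text{ fits the labels and }\err(f)>\varepsilon).
\]
A fixed function with error above $\varepsilon$ fits a random sample with probability at most $e^{-\varepsilon n}$. Averaging over the sample gives the result.
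\end{proof}

\section{The sawtooth}\label{sec:sawtooth}

In this section $d=1$ and $\mu$ is uniform. We compare two probabilities: that of correlating with the sawtooth, and that of fitting $n$ arbitrary labels. For both we need to know that the later layers do not erase what the first layer produces.

A \emph{functional} on a finite set $F\subseteq X$ is a map $\nu(h)=\sum_{x\in F}\nu_xh(x)$. We apply it to vector-valued functions coordinate by coordinate. The next lemma uses the small-ball method of Koltchinskii and Mendelson \cite{KM}.

\begin{lemma}\label{lem:collapse}
Fix $F\subseteq X$ with $\#F\le cw$, and condition on the first layer. With probability at least $1-CLe^{-cw}$, every functional $\nu$ on $F$ satisfies
$|\nu(h_L)|\ge c^{L}|\nu(h_1)|$.
\end{lemma}

\begin{proof}
Condition on layers $1,\dots,\ell$, with $\ell<L$, and let $z$ be the pre-activation of one neuron of the next layer. For fixed $\nu$, the variable $\nu(z)$ is symmetric and log-concave, with variance at least $2|\nu(h_\ell)|^2/w$. Put $a_\nu=c|\nu(h_\ell)|/\sqrt w$, with $c$ small. By (A), we have $\PP(|\nu(z)|\ge2a_\nu)\ge1/2$. Now $z=\phi(z)-\phi(-z)$, and $-z$ has the same law as $z$. Hence
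\[
\PP\bigl(|\nu(\phi(z))|\ge a_\nu\bigr)\ge1/4 .
\]
The outputs on $F$ of the $w$ neurons are i.i.d.\ vectors in $\R^F$. The sets $\{y:|\langle\nu,y\rangle|\ge a\}$ form a class of VC dimension at most $C\,\#F$. Since $\#F\le cw$, the Vapnik--Chervonenkis inequality \cite{VC} shows that, with probability at least $1-Ce^{-cw}$, every such set of probability at least $1/4$ contains at least $w/8$ of these vectors. In that case
\[
|\nu(h_{\ell+1})|^2\ge wa_\nu^2/8\ge c|\nu(h_\ell)|^2
\]
for all $\nu$ simultaneously. Now take a union bound over $\ell$.
\end{proof}

\begin{proposition}\label{prop:unlikely}
Let $0<\alpha<1/2$ and $N\ge C_\alpha^Lw^4$. For the target $g_N$, an unconditioned random network satisfies
\[
\PP\bigl(\err(f)\le\tfrac12-\alpha\bigr)\le C_\alpha Le^{-c_\alpha\kappa}.
\]
\end{proposition}

\begin{proof}
Put $m=\lfloor c_2\alpha\kappa\rfloor$, with $c_2$ small, and $r=\lceil\alpha m/8\rceil$. We may assume $\alpha m\ge36$, since otherwise the bound is trivial for large $C_\alpha$. Recall that $\kappa\le w$.

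\emph{Step 1: $f$ must be small at many points of a grid.}
By (C) and Lemma~\ref{lem:usable}, outside an event of probability $CLe^{-cw}$ the Lipschitz constant of $f$ is at most $\Lambda=C^L\rho w^{3/2}$. Let $\mathcal E$ be the event that this bound holds and $\err(f)\le\frac12-\alpha$.

The function $g_N$ is linear on each of $N$ intervals of length $2/N$. If $f$ has no zero on one of these intervals, then it has the wrong sign on exactly half of it. So on $\mathcal E$ at least $2\alpha N$ of the intervals contain a zero of $f$. Consequently
\[
\mu(|f|\le\zeta)\ge2\alpha,\qquad\text{where }\zeta=2\Lambda/N .
\]
For $u\in[0,1]$ consider the grid $F_u=\{-1+2(j+u)/m:0\le j<m\}$. On $\mathcal E$, the number of points of $F_u$ at which $|f|\le\zeta$ has average at least $2\alpha m$ over $u$. It is thus at least $\alpha m$ for a set of $u$ of measure at least $\alpha$. By Fubini's theorem,
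\begin{equation}\label{eq:grid}
\PP(\mathcal E)\le\alpha^{-1}\sup_u\PP\bigl(|f|\le\zeta\text{ at $\alpha m$ or more points of }F_u\bigr).
\end{equation}
We now fix $u$.

\emph{Step 2: most gaps contain a point of non-linearity.}
Call a first-layer neuron \emph{usable} if $c_1\le|v_i|\le1$. Call a gap between adjacent grid points \emph{occupied} if its middle third contains the point of non-linearity $-b_{1,i}/(\rho v_i)$ of a usable neuron.

Given $V$, these points are independent, and for usable neurons they have density at least $c\rho$ on $[-1,1]$. The middle thirds of any $r$ gaps have total length at least $\alpha/12$. If $w/20$ or more neurons are usable, then $r$ given gaps are all unoccupied with probability at most $e^{-c\alpha\kappa}$. There are at most $2^m$ choices of gaps, and $c_2$ is small. By Lemma~\ref{lem:usable}, fewer than $r$ gaps are unoccupied, except with probability $Ce^{-c\alpha\kappa}$.

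Condition on hidden layers for which this holds, and for which the conclusion of Lemma~\ref{lem:collapse} holds on $F_u$.

\emph{Step 3: second differences.}
Fix $S\subseteq F_u$ with $\#S\ge\alpha m$. Group its points in increasing order into at least $\lfloor\alpha m/3\rfloor\ge2r$ triples, with disjoint convex hulls. We can choose $r$ of these triples whose hulls each contain an occupied gap. For such a triple $t_1<t_2<t_3$, put
\[
\nu(h)=\frac{t_3-t_2}{t_3-t_1}\,h(t_1)-h(t_2)+\frac{t_2-t_1}{t_3-t_1}\,h(t_3).
\]
This vanishes if $h$ is affine on $[t_1,t_3]$. If neuron $i$ has its point of non-linearity at $t\in[t_1,t_3]$, then
\[
|\nu(h_{1,i})|=\rho|v_i|\,\frac{(\min(t,t_2)-t_1)(t_3-\max(t,t_2))}{t_3-t_1}.
\]
For the usable neuron in the occupied gap, both factors in the numerator are at least $2/(3m)$. So $|\nu(h_{1,i})|\ge c\rho/m^2$ for this neuron.

Call the resulting functionals $\nu_1,\dots,\nu_r$. Each neuron has only one point of non-linearity, so the vectors $\nu_j(h_1)\in\R^w$ have disjoint supports. They are therefore orthogonal, and each has length at least $c\rho/m^2$. Apply the conclusion of Lemma~\ref{lem:collapse} to all linear combinations of the $\nu_j$. It shows that, over the randomness of the output layer, the symmetric log-concave vector $(\nu_j(f))_{j\le r}$ has covariance at least $c^L\rho^2w^{-1}m^{-4}I$.

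If $|f|\le\zeta$ on $S$, then $|\nu_j(f)|\le2\zeta$ for all $j$. By (A), the probability of this is at most
\[
\Bigl(\frac{C^L\sqrt w\,m^2\zeta}{\rho}\Bigr)^r\le\Bigl(\frac{C^Lw^4}{N}\Bigr)^r\le(2e)^{-m},
\]
provided $C_\alpha$ is large enough. There are at most $2^m$ sets $S$. The probability on the right of \eqref{eq:grid} is thus at most $e^{-m}+Ce^{-c\alpha\kappa}+CLe^{-cw}$, and the result follows.
\end{proof}

\begin{proposition}\label{prop:memorise}
Suppose $\kappa\ge1$, $1\le n\le cw$ and $L\le cw$. Let $x_1<\dots<x_n$ be points of $[-1,1]$ at mutual distance at least $w^{-3}$. Then a random network takes any prescribed signs at these points with probability at least $\exp\bigl(-Cn(L+\log(wB))\bigr)$.
\end{proposition}

\begin{proof}
Put $x_0=x_1-1$. Require $V\in\mathcal K$. For $1\le j\le n$, require $v_j\in[1/w,2/w]$, and require the point of non-linearity $t_j$ of neuron $j$ to lie in $[x_{j-1}-w^{-5},x_{j-1}]$. Since $\rho\ge1/w$, the last condition confines $b_{1,j}$ to a subinterval of $[-1,1]$ of length at least $w^{-7}$. By Lemma~\ref{lem:prescribe}, all this holds with probability at least $w^{-Cn}$. Condition on this event.

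Consider the $n\times n$ matrix $(\phi(x_i-x_{j-1}))_{i,j}$. Its inverse takes a list of values to the changes of slope of their piecewise linear interpolant, taken to vanish to the left of $x_0$. So the inverse has norm at most $4w^3$. Replacing $x_{j-1}$ by $t_j$ changes the matrix by at most $nw^{-5}\le w^{-3}/8$ in norm. Also $h_{1,j}(x)=\rho v_j\phi(x-t_j)$, with $\rho v_j\ge w^{-2}$. Hence
\[
|\nu(h_1)|\ge w^{-5}|\nu|/8
\]
for every functional $\nu$ on $\{x_1,\dots,x_n\}$.

With conditional probability at least $1/2$, the conclusion of Lemma~\ref{lem:collapse} holds on these points, and all $G_\ell$ and $b_\ell$ with $\ell\le L$ have norm at most $C\sqrt w$. The latter bounds give $|h_L|\le C^LB\sqrt w$ on $X$. For such hidden layers, the covariance of $(f(x_i))_{i\le n}$ has all its eigenvalues in $[e^{-J},e^J]$, where $J=C(L+\log(wB))$.

By (A), this vector has density at least $c^ne^{-nJ/2}$ on the centred ball of radius $e^{-J/2}/9$. The intersection of this ball with any orthant contains a cube of side $e^{-J/2}/(9\sqrt n)$. So each orthant has conditional probability at least $e^{-CnJ}$.
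\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If the constant $c_\alpha$ in the theorem is small, the hypothesis on $n$ implies $\kappa\ge1$ and $n,L\le cw$. The sample points are at mutual distance at least $w^{-3}$, except with probability $n^2w^{-3}\le1/w$. For such a sample, divide the bound of Proposition~\ref{prop:unlikely} by that of Proposition~\ref{prop:memorise}. The conditional probability that $\err(f)\le\frac12-\alpha$ is at most
\[
C'_\alpha L\exp\bigl(-c'_\alpha\kappa+Cn(L+\log(wB))\bigr),
\]
where $C'_\alpha$ and $c'_\alpha$ are the constants in the bound of Proposition~\ref{prop:unlikely}. By hypothesis $\kappa\ge n(L+\log(wB))/c_\alpha$. So this expression is at most $1/w$ when $c_\alpha$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Take an integer $q\ge\max(2,e^4C_\alpha)$, with $C_\alpha$ as in Theorem~\ref{thm:lower}. Then $N=q^L\ge C_\alpha^Lw^4$, and that theorem gives the first assertion.

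For the second we use the construction of \cite{Tel}. The map $T_q(y)=\operatorname{dist}(qy,2\mathbb Z)$ sends $[0,1]$ to itself, and on this interval
\[
T_q(y)=q\phi(y)+2q\sum_{j=1}^{q-1}(-1)^j\phi(y-j/q).
\]
Its $L$-fold iterate is $T_{q^L}$. So $g_N$ is a circuit with $K=qL$, $H=L$ and $M=2q$. The condition $w\ge C_0DL^3$ holds for large $w$.

The values of $g_N$ are uniformly distributed in $[-\frac12,\frac12]$. With $\gamma=1/(2nw)$ we therefore have $n\mu(|g_N|\le\gamma)=1/w$. Since $\rho\ge1/w$ and $B\le w$, Theorem~\ref{thm:upper} applies with
\[
\Gamma\le C_\alpha\bigl(\kappa+\log(wn)\bigr)\log^3w .
\]
For $n$ in the stated range, with a large enough constant, we have $\alpha n\ge\Gamma+\log w$. Taking $\varepsilon=\alpha$ completes the proof.
\end{proof}

Growing depth is not needed for the first three rows of the table. Fix $L=16$, and take $q=\lceil C_\alpha w^{1/4}\rceil$. Then $D^2=O_\alpha(\sqrt w)$. The same proof places the threshold between $c_\alpha\kappa/\log w$ and $C_\alpha\kappa\log w$ whenever $\kappa\ge\sqrt w$ and $B\le w$.

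\section{Vanishing weights}\label{sec:vanishing}

In this section everything except $\rho$ is fixed. In particular the $\beta_\ell$ are fixed and positive.

\begin{lemma}\label{lem:bent}
For each $k$, the probability that at least $k$ neurons are bent, counting the output neuron, is $O(\rho^k)$.
\end{lemma}

\begin{proof}
Condition on all the weights. Whatever the biases, every pre-activation has Lipschitz constant at most $\rho\Lambda$, where
\[
\Lambda=\|V\|\prod_{\ell=2}^{L+1}\max\bigl(1,\sqrt{2/w}\,\|G_\ell\|\bigr).
\]
Reveal the biases one at a time, in the order of the layers. A neuron is bent only if its bias term lies in an interval of length at most $2\rho\Lambda$, determined by the weights and the earlier biases. This has conditional probability at most $\rho\Lambda/\min_\ell\beta_\ell$. So $k$ given neurons are all bent with probability at most $(\rho/\min_\ell\beta_\ell)^k\,\EE\Lambda^k$. All moments of $\Lambda$ are finite, and there are finitely many sets of $k$ neurons.
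\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:occam}]
Let $g$ be a circuit with $K$ gates and depth at most $L$ which fits the labels. Apply Proposition~\ref{prop:mass}, with $\gamma$ smaller than every value of $|g|$ on the data. This shows that the probability of a fit is $\Omega(\rho^{K+1})$.

On $X$, a hidden neuron which is not bent outputs either zero or its own pre-activation. By substitution, a network with $k$ bent hidden neurons is therefore a circuit with $k$ gates and depth at most $L$. If it fits the labels, then $k\ge K$. Its output neuron is then bent too, since both labels occur and $X$ is connected.

By Lemma~\ref{lem:bent}, a fit has probability $O(\rho^{K+1})$, and a fit with more than $K$ bent hidden neurons has probability $O(\rho^{K+2})$. Both assertions follow.
\end{proof}

\end{document}
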